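# Power of the likelihood ratio test for Gaussian mixtures with unbounded mean: a proof by coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the likelihood ratio test (LRT) of a standard normal population against its contamination by a second normal population with unrestricted mean. Azaïs, Gassiat and Mercadier proved that the centered LRT statistic has the same Gumbel limit under the null hypothesis and under contiguous alternatives, so that the limiting power is the level. We give a short proof. The null and contaminated samples are built on one probability space, and elementary moment bounds show that their LRT statistics differ by $o_{\mathbb P}(1)$. This comparison uses no Gaussian process, no expansion of the likelihood and no extreme value theory. The same bounds also lead to a short proof of the null limit of Liu and Shao.

**Keywords:** Likelihood ratio test, Gaussian mixture, local power, coupling, Hellinger distance.

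**Short title:** The LRT for mixtures by coupling

## 1 Introduction

Deciding whether a sample comes from one population or from two is the most basic question about mixtures, and the usual theory of the LRT does not answer it. Let $f_t$ be the $N(t,1)$ density. Given i.i.d. observations $X_1,\dots,X_n$ with density $g$, we test

$$(H_0):\ g=f_0\quad\text{against}\quad (H_1):\ g=g_{p,t}=(1-p)f_0+pf_t,\quad 0\le p\le1,\ t\in\mathbb R. \tag{1}$$

Hartigan (1985) observed that the LRT statistic diverges under $(H_0)$. Bickel and Chernoff (1993) found the limit law of the supremum of the score process, and Liu and Shao (2004) that of the statistic itself. Azaïs, Gassiat and Mercadier (2004, Theorem 8) then showed that this law is unchanged under contiguous alternatives. Their theorem is the subject of this paper. Their results on bounded parameter sets are not revisited.

The original proof takes a Gaussian approximation of the statistic from within the arguments of Bickel and Chernoff and of Liu and Shao. It expands the log-likelihood ratio of the alternative and proves that it is asymptotically independent of the statistic. This requires a discretization, a normal comparison inequality and upcrossing estimates for non-stationary processes. Le Cam's third lemma concludes.

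We proceed differently.

- In Section 2 we show that the fitted weight is at most $n^{-1/2}e^{-t^2/8}$, where the fitted mean $t$ is large in absolute value. At such parameters the log-likelihood is almost flat as a function of each observation, so contaminating the sample hardly moves it. Of the null theory we need only the divergence of the statistic.
- In Section 3 we prove the null limit too, from the Komlós–Major–Tusnády theorem and the classical Gumbel limit for a stationary Gaussian process.

The lemmas are proved in Section 4. A reader who accepts the theorem of Liu and Shao, as the original proof does, needs only Section 2 and Sections 4.1 to 4.3.

Several ideas are borrowed. The escape of the fitted mean to infinity also drives the original proof, and bounds on the fitted weight appear in Liu and Shao (2004). Lemma 1 uses an inequality of Gassiat (2002). Controlling a likelihood ratio through the moments of its fractional powers, as in Lemma 2, is the method of Ibragimov and Has'minskii (1981). The division into ranges in Section 3 and the plan of Lemma 4 follow Bickel and Chernoff and Liu and Shao. What we add is the coupling argument and the use of Lemma 2 along suitable curves in Lemmas 3 and 5.

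In related work, Hall and Stewart (2005) identified $\sqrt{\log\log n/n}$ as the separation rate of the LRT. Shi and Drton (2024), building on the same Gaussian approximation as the original proof, obtained that rate for the split LRT.

## 2 Asymptotic distribution and power of the LRT under contiguous alternatives

Set $h_t(x)=f_t(x)/f_0(x)-1=e^{tx-t^2/2}-1$ and, for $J\subset[0,\infty)$,

$$\ell_n(p,t)=\sum_{i=1}^n\log\big(1+p\,h_t(X_i)\big),\qquad \lambda_n(J)=\sup_{p\in[0,1],\ |t|\in J}\ell_n(p,t).$$

The LRT statistic for (1) is $\lambda_n=\lambda_n([0,\infty))$. We write $\mathbb P_0$ and $\mathbb P_{p,t}$ for the laws of the sample under $f_0$ and $g_{p,t}$, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive constants that may change from line to line. The alternatives satisfy:

**(A)** $p_n\in[0,1]$, and the sequences $(t_n)$ and $(\sqrt n\,p_nt_n)$ are bounded.

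Azaïs, Gassiat and Mercadier assume that both sequences converge, possibly to $0$, so (A) covers all their cases.

**Theorem 1** *Assume (A). Under $\mathbb P_0$ and under $\mathbb P_{p_n,t_n}$, the variable $2\lambda_n-\log\log n+\log(2\pi^2)$ converges in distribution to the Gumbel law $G(x)=\exp(-e^{-x/2})$. Consequently, if $\alpha\in(0,1)$ and*

$$c_{\alpha,n}=\tfrac12\big(G^{-1}(1-\alpha)+\log\log n-\log(2\pi^2)\big),$$

*then $\mathbb P_0(\lambda_n>c_{\alpha,n})\to\alpha$ and $\mathbb P_{p_n,t_n}(\lambda_n>c_{\alpha,n})\to\alpha$.*

With this normalization the Gumbel law has scale 2, as in Liu and Shao (2004).

We obtain Theorem 1 from a stronger comparison. Let $X_i\sim N(0,1)$ and $B_i\sim\text{Bernoulli}(p_n)$ all be independent, and put

$$Y_i=X_i+t_nB_i,\qquad i=1,\dots,n.$$

The sample $X$ has law $\mathbb P_0$ and the sample $Y$ has law $\mathbb P_{p_n,t_n}$. A superscript indicates the sample from which a statistic is computed.

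**Theorem 2** *Assume (A). Then $\lambda_n^Y-\lambda_n^X\to0$ in probability.*

We start with three remarks. First, under $\mathbb P_0$ the law of $\ell_n$ is invariant under $t\mapsto-t$, so upper bounds need only be proved for $t>0$.

Second, $\ell_n(\cdot,t)$ is concave and vanishes at $0$, so

$$\ell_n(p,t)\le\frac pq\,\ell_n(q,t),\qquad 0<q\le p\le1. \tag{2}$$

Third, let $m=\sqrt{2\log n}$ and $\Omega_n=\{\max_i|X_i|\le m\}$. Then $\mathbb P_0(\Omega_n^c)\le n\,\mathbb P_0(|X_1|>m)\le1/m$. On $\Omega_n$, moving $t$ to the nearest point of $[-m,m]$ does not decrease any $f_t(X_i)$. Hence

$$\lambda_n=\lambda_n([0,m])\quad\text{on }\Omega_n. \tag{3}$$

The first lemma says that bounded means cannot account for the divergence of $\lambda_n$.

**Lemma 1** *For each fixed $A>0$, $\lambda_n([0,A])=O_{\mathbb P_0}(1)$.*

The second controls the likelihood ratio along a curve of parameters.

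**Lemma 2** *Let $t\mapsto p(t)\in(0,1/2]$ be continuously differentiable. Put $g_t=g_{p(t),t}$ and*

$$L(t)=e^{\ell_n(p(t),t)},\qquad H^2(t)=\int\big(\sqrt{g_t}-\sqrt{f_0}\big)^2,\qquad I(t)=\int\frac{(\partial_tg_t)^2}{g_t}.$$

*Then*

$$\mathbb E_0\,L(t)^{3/4}\le e^{-nH^2(t)/4},\qquad \mathbb E_0\big|(L^{3/4})'(t)\big|\le e^{-nH^2(t)/4}\sqrt{nI(t)}.$$

Applied to the curve $q(t)=n^{-1/2}e^{-t^2/8}$, it gives the following.

**Lemma 3** *There is a function $\eta$, with $\eta(A)\to0$ as $A\to\infty$, such that for all $n\ge4$ and $A\ge1$,*

$$\mathbb P_0\big(\ell_n(q(t),t)\ge0\ \text{ for some } t \text{ with } A\le|t|\le m\big)\le\eta(A).$$

### Proof of Theorem 2

Fix $A\ge1$. The constants below depend only on the bounds in (A). Define

$$K=\{(p,t):\ |t|\ge A,\ 0\le p\le q(t)\},\qquad E_n=\Big\{\lambda_n\ne\sup_K\ell_n\Big\}.$$

⋆ *For both samples, the supremum can be restricted to $K$.* Under $\mathbb P_0$ we have $\lambda_n\to\infty$ in probability. This is Hartigan's observation, and it also follows from Proposition 1 below, whose proof does not use Theorem 2.

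By (3) and Lemma 1, with probability tending to one $\lambda_n$ is positive and is attained at a point with $A\le|t|\le m$. Outside the event of Lemma 3, (2) shows that this point has $p<q(t)$. Thus $\limsup_n\mathbb P_0(E_n)\le\eta(A)$. Moreover, by (A),

$$\mathbb E_0\Big(\frac{d\mathbb P_{p_n,t_n}}{d\mathbb P_0}\Big)^2=\big(1+p_n^2(e^{t_n^2}-1)\big)^n\le\exp\big(np_n^2t_n^2e^{t_n^2}\big)\le C.$$

The Cauchy–Schwarz inequality then gives $\limsup_n\mathbb P_{p_n,t_n}(E_n)\le C\sqrt{\eta(A)}$.

⋆ *On $K$, the two log-likelihoods are close.* Let $(p,t)\in K$ and $n\ge4$. Since $1+ph_t\ge1/2$ and $tx-9t^2/16\le4x^2/9$,

$$\big|\partial_x\log(1+ph_t(x))\big|\le\frac{2|t|}{\sqrt n}\,e^{tx-5t^2/8}\le\frac{2|t|e^{-t^2/16}}{\sqrt n}\,e^{4x^2/9}\le\frac{C}{A\sqrt n}\,e^{4x^2/9}.$$

Integrate this bound between $X_i$ and $Y_i$, and sum over $i$. Because $4/9<1/2$ and $(t_n)$ is bounded,

$$\mathbb E\sup_K\big|\ell_n^Y-\ell_n^X\big|\le np_n|t_n|\,\frac{C}{A\sqrt n}\,\sup_{|s|\le|t_n|}\mathbb E\,e^{4(X_1+s)^2/9}\le\frac CA.$$

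The two steps and Markov's inequality give, for every $\varepsilon>0$,

$$\limsup_n\mathbb P\big(|\lambda_n^Y-\lambda_n^X|>\varepsilon\big)\le\eta(A)+C\sqrt{\eta(A)}+\frac{C}{A\varepsilon}.$$

Let $A\to\infty$. ∎

### Proof of Theorem 1

The limit under $\mathbb P_0$ is Proposition 1 below. Theorem 2 and Slutsky's lemma transfer it to $\mathbb P_{p_n,t_n}$. The statements on level and power follow because $G$ is continuous. ∎

## 3 Asymptotic distribution of the LRT under the null hypothesis

From now on the sample has law $\mathbb P_0$.

**Proposition 1** (Liu and Shao, 2004) *For every real $x$,*

$$\mathbb P_0\big(2\lambda_n-\log\log n+\log(2\pi^2)\le x\big)\to\exp(-e^{-x/2}).$$

Our proof relies on two classical results.

**(KMT)** (Komlós, Major and Tusnády, 1975.) Let $\mathbb F_n$ be the empirical distribution function. For each $n$, the sample and a Brownian bridge $\mathbb U$ can be defined on one probability space in such a way that

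$$\sup_x\big|\sqrt n\,(\mathbb F_n(x)-\Phi(x))-\mathbb U(\Phi(x))\big|=O_{\mathbb P}(n^{-1/2}\log n).$$

**(EV)** (Leadbetter, Lindgren and Rootzén, 1983, Section 8.2.) Let $\xi$ be a continuous centered Gaussian process with covariance $e^{-(s-t)^2/2}$. If $T,u\to\infty$ and $Te^{-u^2/2}/\pi\to\tau\in(0,\infty)$, then

$$\mathbb P\Big(\sup_{|t|\le T}\xi(t)\le u\Big)\to e^{-\tau}.$$

In particular, the suprema of $\xi$ and of $|\xi|$ over $[-T,T]$ are equivalent in probability to $\sqrt{2\log T}$.

Set

$$\delta=\log m,\qquad T=m/2-\delta.$$

We treat the ranges $[1,T]$ and $[T,m]$ separately.

**Lemma 4** *On a suitable probability space there is a process $\xi$ as in (EV) such that*

$$2\lambda_n([1,T])=\Big(\sup_{|t|\le T}\xi(t)\Big)^2+o_{\mathbb P}(1).$$

*Moreover, $\lambda_n(\{T\})=O_{\mathbb P}(1)$.*

**Lemma 5** $\lambda_n([T,m])=O_{\mathbb P}(\log\delta)$.

### Proof of Proposition 1

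By Lemma 4 and (EV), $\lambda_n([1,T])/\delta\to1$ in probability. By (3) and Lemmas 1 and 5, it follows that $\lambda_n=\lambda_n([1,T])$ with probability tending to one. Define $u>0$ by $u^2=\log\log n-\log(2\pi^2)+x$. Since $T\sim\sqrt{(\log n)/2}$, we have $Te^{-u^2/2}/\pi\to e^{-x/2}$. Lemma 4 and (EV) give the result. ∎

## 4 Proofs

Dots denote derivatives with respect to the mean parameter.

### 4.1 Proof of Lemma 1

Let $0<t\le A$, $N=\#\{i:X_i\le-1\}$ and $M=\sup_{0\le s\le A}|\sum_i\dot h_s(X_i)|$. Since $h_0=0$, we have $\sum_ih_t(X_i)\le tM$. For $x\le-1$ we have $h_t(x)\le e^{-t}-1\le-t/(1+A)$. The inequality $\log(1+u)\le u-\frac12\min(u,0)^2$ therefore gives

$$\ell_n(p,t)\le ptM-\frac{(pt)^2N}{2(1+A)^2}\le\frac{(1+A)^2M^2}{2N}.$$

Now $N/n\to\Phi(-1)>0$ in probability, and

$$M\le\Big|\sum_i\dot h_0(X_i)\Big|+\int_0^A\Big|\sum_i\ddot h_s(X_i)\Big|\,ds.$$

The summands are centered, with variances bounded for $s\in[0,A]$. Hence $\mathbb E_0M=O(\sqrt n)$. ∎

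### 4.2 Proof of Lemma 2

We have $\mathbb E_0L^{1/2}=(1-H^2/2)^n\le e^{-nH^2/2}$. For any variable $V$, the Cauchy–Schwarz inequality gives

$$\mathbb E_0\big(L^{3/4}|V|\big)\le e^{-nH^2/4}\big(\mathbb E_0LV^2\big)^{1/2}.$$

Take $V=1$ for the first bound and $V=L'/L$ for the second. Under $g_t^{\otimes n}$, $L'/L$ is a sum of $n$ independent centered variables of variance $I(t)$, so $\mathbb E_0LV^2=nI(t)$. ∎

### 4.3 Proof of Lemma 3

Let $t\ge1$. The half-line $(t,\infty)$ has mass $v\le\min(1/4,e^{-t^2/2})$ under $f_0$, and mass $u=v+p(1/2-v)$ under $g_{p,t}$. Hence

$$\int\big(\sqrt{g_{p,t}}-\sqrt{f_0}\big)^2\ge(\sqrt u-\sqrt v)^2\ge\frac{(u-v)^2}{4u}\ge\frac{p^2}{64\,(e^{-t^2/2}+p)}. \tag{4}$$

Take $p=q(t)$ with $1\le t\le m$. Since $\sqrt n\ge e^{t^2/4}$,

$$nH^2(t)\ge c\min\big(e^{t^2/4},\sqrt n\,e^{-t^2/8}\big)\ge c\,e^{t^2/8}.$$

Next, $g_t\ge f_0/2$, $\mathbb E_0h_t^2\le e^{t^2}$ and $\mathbb E_0\dot h_t^2=(1+t^2)e^{t^2}$. Therefore

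$$nI(t)\le2e^{-t^2/4}\,\mathbb E_0\big(\dot h_t-th_t/4\big)^2\le Ce^{t^2}.$$

We may assume $A\le m$. Then $\sup_{[A,m]}L^{3/4}\le L(A)^{3/4}+\int_A^m|(L^{3/4})'|$. By Lemma 2 and Markov's inequality,

$$\mathbb P_0\Big(\sup_{[A,m]}L\ge1\Big)\le\exp\big(-ce^{A^2/8}\big)+C\int_A^\infty\exp\big(t^2/2-ce^{t^2/8}\big)\,dt.$$

Take for $\eta(A)$ twice the right-hand side. ∎

### 4.4 Proof of Lemma 4

Call a quantity *negligible* if, uniformly over the range of $t$ considered, it is $O_{\mathbb P}(m^{-j})$ for every $j$. For example, $e^{-c\delta^2}$ and $n^{-c}$ are negligible.

Work on the space of (KMT), enlarged so that $\mathbb U(u)=W(u)-uW(1)$ for a Brownian motion $W$. Put

$$k_t(x)=e^{tx-t^2},\qquad \bar k_t=k_t\mathbf 1_{[-m,m]},\qquad \xi(t)=\int k_t\,d(W\circ\Phi).$$

Then $\xi$ has covariance $\int k_sk_tf_0=e^{-(s-t)^2/2}$, and

$$\int k_t\,d(\mathbb U\circ\Phi)=\xi(t)-e^{-t^2/2}\xi(0).$$

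Integration by parts and the bound $\mathbb E|\mathbb U(\Phi(x))|\le e^{-x^2/4}$ show that the integrals of $k_t$ and $\bar k_t$ against $d(\mathbb U\circ\Phi)$ are smooth in $t$. For $|t|\le T$,

$$\sup_x\bar k_t(x)\le\sqrt n\,e^{-\delta^2},\qquad k_t^2f_0=f_{2t},\qquad \dot k_t=(x-2t)k_t, \tag{5}$$

and $|x|>m$ implies $|x-2t|>2\delta$.

⋆ *Error terms.* Consider

$$R_1(t)=\int(k_t-\bar k_t)\,d(\mathbb U\circ\Phi),\qquad R_2(t)=\frac1n\sum_i\bar k_t^2(X_i)-\mathbb E_0\bar k_t^2.$$

By (5),

$$\mathbb E\big(R_1^2+\dot R_1^2\big)\le\int_{|y|>2\delta}(1+y^2)f_0(y)\,dy,\qquad \mathbb E\big(R_2^2+\dot R_2^2\big)\le5e^{-2\delta^2}.$$

Since $\sup_{|t|\le T}|R(t)|\le|R(0)|+\int_{-T}^T|\dot R|$, both processes are negligible. So is $1-\mathbb E_0\bar k_t^2\le2\Phi(-2\delta)$, and so is

$$\sqrt n\,\mathbb E_0(k_t-\bar k_t)\le\big(n\,\mathbb P_0(|X_1|>m)\big)^{1/2}\big(1-\mathbb E_0\bar k_t^2\big)^{1/2}.$$

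Finally, $\bar k_t$ has total variation at most $2\sqrt n\,e^{-\delta^2}$. By (KMT) and integration by parts,

$$n^{-1/2}\sum_i\big(\bar k_t(X_i)-\mathbb E_0\bar k_t\big)-\int\bar k_t\,d(\mathbb U\circ\Phi)$$

is negligible too.

On $\Omega_n$ we have $k_t(X_i)=\bar k_t(X_i)$ for all $i$. Thus, up to negligible terms,

$$S(t):=n^{-1/2}\sum_i\big(k_t(X_i)-e^{-t^2/2}\big)=\xi(t)-e^{-t^2/2}\xi(0),$$

$$\frac1n\sum_i\big(k_t(X_i)-e^{-t^2/2}\big)^2=\frac1n\sum_ik_t^2(X_i)-e^{-t^2}-\frac{2e^{-t^2/2}S(t)}{\sqrt n}=1-e^{-t^2}.$$

⋆ *Maximization in $p$.* For $1\le|t|\le T$, put

$$a_i=\frac{h_t(X_i)}{\sqrt{n(e^{t^2}-1)}}=\frac{k_t(X_i)-e^{-t^2/2}}{\sqrt{n(1-e^{-t^2})}},\qquad Z(t)=\frac{\xi(t)-e^{-t^2/2}\xi(0)}{\sqrt{1-e^{-t^2}}}.$$

By (5) and the previous step, $\max_i|a_i|$, $\sum_ia_i-Z(t)$ and $\sum_ia_i^2-1$ are negligible. Let $\theta=p\sqrt{n(e^{t^2}-1)}$, whose range contains $[0,m]$. By Taylor's formula, uniformly for $0\le\theta\le m$ and up to a negligible term,

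$$\ell_n(p,t)=\sum_i\log(1+\theta a_i)=\theta Z(t)-\theta^2/2.$$

By (EV), $\sup_{1\le|t|\le T}|Z(t)|=O_{\mathbb P}(\sqrt\delta)$. With probability tending to one, $\ell_n$ is therefore negative at $\theta=m$ for all these $t$, and (2) excludes $\theta>m$. Hence

$$2\sup_p\ell_n(p,t)-\max(Z(t),0)^2\quad\text{is negligible.} \tag{6}$$

As $Z(T)$ and $Z(-T)$ are standard normal, $\lambda_n(\{T\})=O_{\mathbb P}(1)$.

⋆ *Maximization in $t$.* On $\delta\le|t|\le T$, the difference $Z-\xi$ is negligible. By (EV), $\sup_{|t|\le\delta}|\xi|$ and $\sup_{1\le|t|\le\delta}|Z|$ are $O_{\mathbb P}(\sqrt{\log\delta})$, while $\sup_{|t|\le T}\xi$ is equivalent to $\sqrt{2\delta}$. So $\sup_{1\le|t|\le T}Z-\sup_{|t|\le T}\xi$ is negligible, and (6) completes the proof. ∎

### 4.5 Proof of Lemma 5

Let $n$ be large and $T\le t\le m$. By Lemma 3 with $A=T$, and by (2), it is enough to consider $0<p\le n^{-1/2}$.

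⋆ *Reduction to a family of curves.* Let $r$ range over the numbers $2^j\le\sqrt n$, $j\in\mathbb Z$, and put $q_r(t)=re^{t^2/2-tm}$. On $[T,m]$,

$$r/n\le q_r(t)\le rn^{-2/3}\le1/2.$$

Let $L_r,H_r,I_r$ be the quantities of Lemma 2 for the curve $q_r$. Each $p\in(0,n^{-1/2}]$ lies in $[q_r(t),2q_r(t))$ for some $r$. Then (2) gives

$$e^{\frac38\ell_n(p,t)}\le\max\big(1,L_r(t)^{3/4}\big)\le e^{\frac34\lambda_n(\{T\})}+\sum_r\int_T^m\big|(L_r^{3/4})'\big|.$$

The first term on the right is $O_{\mathbb P}(1)$ by Lemma 4. By Lemma 2, it remains to prove the deterministic bound

$$\int_T^m\sum_re^{-nH_r^2(t)/4}\sqrt{nI_r(t)}\,dt\le C\delta^2. \tag{7}$$

Fix $t$. Along the curve $q_r$ we have $g_t/f_0=1-q_r+w_r$, where $w_r(x)=re^{t(x-m)}$. Define

$$\rho_r(y)=n\,\big[\min(w_r,w_r^2)f_0\big](m+y),\qquad D_r=\int\rho_r.$$

Then $\rho_{2r}\ge2\rho_r$ and $\rho_r\le\max(r,r^2)\rho_1$. Explicitly,

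$$\rho_1(y)=f_0(y)e^{-(m-t)y}\quad(y\ge0),\qquad \rho_1(y)=f_0(y)e^{-(2t-m)|y|}\quad(y<0).$$

In particular $D_1\ge c/m$.

⋆ *Hellinger distance.* We have $\min(w,w^2)\le8(\sqrt{1+w}-1)^2$ for $w\ge0$, and $|\sqrt{1+w_r}-\sqrt{g_t/f_0}|\le q_r$. Also $q_r\le CH_r$ by (4). The triangle inequality in $L^2(f_0)$ gives

$$D_r\le8n(H_r+q_r)^2\le CnH_r^2. \tag{8}$$

⋆ *Fisher information.* Since $\partial_tg_t/f_0=(x-m)w_r+(m-t)q_r$ and $g_t/f_0\ge\frac12+w_r$,

$$nI_r\le4\int y^2\rho_r(y)\,dy+4m^2r^2n^{-1/3}.$$

Let $\kappa=\min(m-t,2t-m)\ge-2\delta$ and $s(t)=8\delta/\max(\kappa,1)$. From $\rho_1(y)\le f_0(y)e^{-\kappa|y|}$ we obtain

$$\int_{|y|>s(t)}y^2\rho_1(y)\,dy\le m^{-8}.$$

Indeed, if $\kappa\ge1$, then $e^{-\kappa|y|}\le e^{-8\delta}=m^{-8}$ on the domain of integration. If $\kappa<1$, the domain is $|y|>8\delta$, where $\rho_1(y)\le e^{-y^2/4}$. Splitting $\int y^2\rho_r$ at $|y|=s(t)$ now yields

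$$\sqrt{nI_r}\le C\Big(s(t)\sqrt{D_r}+\max(\sqrt r,r)\,m^{-4}\Big). \tag{9}$$

⋆ *Summation.* Because $D_{2r}\ge2D_r$, each interval $[2^i,2^{i+1})$ contains at most one $D_r$, and $D_r\ge cr/m$ for $r\ge1$. Hence

$$\sum_r\sqrt{D_r}\,e^{-cD_r}\le C,\qquad \sum_r\max(\sqrt r,r)\,e^{-cD_r}\le Cm.$$

By (8) and (9), the integrand in (7) is at most $C(s(t)+m^{-3})$. Finally,

$$\int_T^ms(t)\,dt\le8\delta\int_T^m\Big(\frac1{\max(m-t,1)}+\frac1{\max(2t-m,1)}\Big)dt\le C\delta(\delta+\log m).$$

Since $\log m=\delta$, this proves (7). ∎
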